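# The Optimal Price of Conformal Validity for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction adds a distribution-free coverage guarantee to a learner, at some cost in efficiency. Non-asymptotic bounds for split conformal prediction put this cost at order $1/\sqrt m$, where $m$ is the number of observations kept out of training. We determine the smallest possible worst-case cost over all methods. Given any learner that builds prediction sets from $n$ observations, we construct a black-box wrapper with coverage at least $1-\alpha$ for all exchangeable data. Under every i.i.d. distribution, its exclusion probabilities differ from the learner's in $L^1$ by at most
$$\Delta+\tfrac12\sqrt{\alpha/n}+2/(m+1),$$
where $\Delta$ is the learner's own calibration error. No stability, smoothness or model assumption is needed. A matching lower bound shows that the price of validity, in expected length, is of order $\min\{\alpha,\sqrt{\alpha/(n+m)}+1/(m+1)\}$. Thus about $\sqrt{n/\alpha}$ reserved observations are necessary and sufficient for a guarantee that requires order $n$ calibration observations under sample splitting.

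## 1 Introduction

Many learners produce prediction sets whose coverage is close to nominal in favorable conditions. Examples include quantile regression, parametric intervals and the jackknife. Conformal prediction (Vovk et al., 2005) insures such a learner against unfavorable conditions. Burnaev and Vovk (2014) formulated the corresponding requirement of *efficiency*: when the learner is right, the insurance should cost little.

Yao, He and Gastpar (2026) studied efficiency as a joint function of the training size $n$, the calibration size $m$ and the miscoverage level $\alpha$. For well-specified linear conformalized quantile regression (Romano et al., 2019) trained by SGD, they bounded the expected deviation from the oracle length by
$$\mathcal O\big(n^{-1/2}+(\alpha^2n)^{-1}+m^{-1/2}+\exp(-\alpha^2m)\big).\tag{1}$$
This suggests taking $m$ of the same order as $n$. Isaev et al. (2026) extended the analysis to general quantile learners, and showed that $m^{-1/2}$ is optimal for calibrating a fixed score.

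These results concern one way of using the data. The underlying allocation question is how much data must be withheld from a learner by *any* method that guarantees coverage. Full conformal prediction withholds nothing, but its efficiency guarantees rely on stability or on a model. We answer the question for arbitrary learners.

**Contributions.**

- **A finite-sample bound for every learner.** We introduce *swap conformal prediction* (Algorithm 1). It is always valid, and it costs $\mathcal O(\sqrt{\alpha/n}+1/m)$ beyond the learner's calibration error (Theorem 3.1). The bound holds on any sample space and has explicit constants.
- **A matching lower bound.** No valid method does better, even with knowledge of the learner and the model class and with unlimited computation (Theorem 4.1). Split methods must pay $\sqrt{\alpha/m}$ when $m\ge1/\alpha$. Methods with $m=0$, including full conformal prediction, can lose order $\alpha$ however large $n$ is.
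- **Validity is cheaper than verification.** The coverage of a learner cannot in general be estimated to better than $\sqrt{\alpha/m}$ from the same data (Proposition 4.2). The wrapper therefore enforces coverage at a precision at which coverage cannot be measured.

## 2 Preliminaries

**Learners.** Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a measurable space. A learner $A$ maps $D\in\mathcal Z^n$, and possibly an independent seed, to a set $A(D)\subseteq\mathcal Z$. Membership is assumed jointly measurable. The prediction set at $x$ is the section $A_x=\{y:(x,y)\in A(D)\}$. Throughout, $n\ge1$, $m\ge0$, $\alpha\in(0,1)$ and $t_\pm=\max\{\pm t,0\}$.

**Validity.** A predictor $C$ is a learner that uses $N=n+m$ observations. It is *valid* if
$$\mathbb P\big[Z_0\notin C(Z_1,\dots,Z_N)\big]\le\alpha$$
whenever $(Z_0,\dots,Z_N)$ is exchangeable. It is a *split predictor* if this holds for every fixed value of $Z_1,\dots,Z_n$, whenever the other $m+1$ observations are exchangeable.

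**Calibration error.** For a distribution $P$ on $\mathcal Z$, let $\mu(D)=P(\mathcal Z\setminus A(D))$ be the miscoverage of the fitted learner. Averaging over $D\sim P^n$ and the seed, put
$$\Delta_\pm=\mathbb E(\mu(D)-\alpha)_\pm,\qquad \Delta=\Delta_++\Delta_-.$$
This error concerns a single scalar. It can be small even when the learner is inaccurate or unstable.

**Exclusion function.** For i.i.d. data from $P$, let $\rho_A(z)=\mathbb P[z\notin A(D)]$, and define $\rho_C$ in the same way. The exclusion function determines the expected set size, the expected symmetric difference from any fixed oracle set, and the coverage conditional on $X=x$.

## 3 Analysis of Swap Conformal Prediction

### 3.1 Problem Setup

**Data model.** We observe a training set $Z_1,\dots,Z_n$ and a *reserve* $Z_{n+1},\dots,Z_{n+m}$. Put $M=n+1$. For $v\in\mathbb R^M$, write $\bar v$ for the average of its coordinates.

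**Learning algorithm.** We describe the method for a deterministic learner that is symmetric in its inputs. For a general learner, such as SGD, draw its seed once and attach an independent uniform tag to each point, including the test point. Training sets are then sorted by tag (Lemma A.1).

**Leave-one-out errors.** For a configuration $b=(b_0,\dots,b_n)\in\mathcal Z^M$, define
$$R(b)=\{i:b_i\notin A(b_{-i})\},\qquad e(b)=|R(b)|/M-\alpha.$$
Validity allows a fraction $\alpha$ of each configuration to be excluded, so $e(b)$ is the learner's overspending on $b$. Also define
$$w_{\rm f}(b)=(1-\alpha)\frac{|R(b)|}{M},\qquad w_{\rm b}(b)=\alpha\Big(1-\frac{|R(b)|}M\Big),\qquad w=\max\{w_{\rm f},w_{\rm b}\}>0.$$
Then
$$e=w_{\rm f}-w_{\rm b},\qquad w-e_-=w_{\rm f},\qquad w-e_+=w_{\rm b}.\tag{2}$$

**Swap walks.** Both walks below read the reserve in order and use each point at most once.

- A *forward step* from $c$ picks $j\in R(c)$ uniformly. It reads reserve points until one lies in $A(c_{-j})$, and puts that point in position $j$. At the new configuration $c'$, the walk stops with probability $e(c')_-/w(c')$.
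- A *backward step* picks $j\notin R(c)$ uniformly. It reads reserve points until one lies outside $A(c_{-j})$, and puts that point in position $j$. The walk stops with probability $e(c')_+/w(c')$.

By (2), a walk that continues always has a position to pick.

> **Algorithm 1: Swap conformal prediction**
>
> **Input:** learner $A$, level $\alpha$, training set, reserve, candidate $z=(x,y)$.
>
> 1. Set $b=(z,Z_1,\dots,Z_n)$ and $d=0\in\mathbb R^M$.
> 2. From $b$, run the forward walk if $e(b)>0$ and the backward walk if $e(b)<0$. Abandon the walk if it needs more than $m$ reserve points.
> 3. If the walk stops at $b'$, let $S$ consist of the never-replaced positions in $R(b)\setminus R(b')$ for a forward walk, or in $R(b')\setminus R(b)$ for a backward walk. Set
> $$\delta=|e(b)|+|e(b')|,\qquad d_i=\frac{\mathbf 1\{i\in S\}}{\max\{|S|/M,\ \delta\}}.$$
> 4. Set $v_i=\mathbf 1\{i\in R(b)\}-e(b)d_i$ and $\chi_i=\alpha v_i/\max\{\alpha,\bar v\}$.
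>
> **Output:** exclude $z$ from $C$ with probability $\chi_0$.

The auxiliary random numbers are drawn once and shared by all candidates. Each candidate requires at most $(n+1)(m+1)$ fits.

A walk pairs a configuration that overspends with one that underspends. The algorithm cancels some exclusions in the first, and adds exclusions of *the same points* in the second. These changes offset each other in $\rho_C$.

### 3.2 Theoretical Results for Efficiency

Write
$$\varepsilon=\frac12\sqrt{\frac{\alpha(1-\alpha)}{n+1}}+\frac1{m+1}.$$

**Theorem 3.1 (Efficiency of swap conformal prediction).** *For every learner $A$, the predictor $C$ of Algorithm 1 is valid. For every distribution $P$,*
$$\int(\rho_A-\rho_C)_+\,dP\le\Delta_++\varepsilon,\qquad \int(\rho_C-\rho_A)_+\,dP\le\Delta_-+\frac{\alpha}{m+1}.\tag{3}$$

The proof is in Appendix A. It shows that the forward and backward walks are time reversals of each other, up to the calibration error. Cancellation can fail in only three ways:
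$$\underbrace{\Delta_+}_{\text{reversal fails}}\;+\;\underbrace{\frac1{m+1}}_{\text{the reserve runs out}}\;+\;\underbrace{\frac12\sqrt{\frac{\alpha(1-\alpha)}{n+1}}}_{\text{needed points were replaced}}.$$
The rate $1/m$ comes from Markov's inequality. When walks are weighted by $|e(b)|$, those that can be reversed read at most one reserve point in total expectation.

**Remark 3.1.** The coefficient of $\Delta_+$ cannot be reduced. If $A$ is a fixed set with miscoverage $\mu>\alpha$, every valid predictor has $\int(\rho_A-\rho_C)\,dP\ge\mu-\alpha$.

To pass to lengths we keep one of the assumptions of Yao et al. (2026).

**Assumption 3.1 (Density lower bound).** $\mathcal Y$ is an interval, and $Y$ has a conditional density $f(y\mid x)\ge f_{\min}>0$ on $\mathcal Y$.

**Corollary 3.2 (Length).** *Under Assumption 3.1, for every fixed measurable band $C^*$,*
$$\mathbb E|C_X|\le\mathbb E|A_X|+\frac{\Delta_++\min\{\alpha,\varepsilon\}}{f_{\min}},$$
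$$\mathbb E\big||C_X|-|C^*_X|\big|\le\mathbb E|A_X\triangle C^*_X|+\frac{\Delta+2\varepsilon}{f_{\min}}.$$

**Remark 3.2.** Let $C^*$ be the equal-tailed oracle interval, and let $A$ be the band between two fitted quantile functions. Let $\mathcal E_n$ be the sum of their expected absolute errors. If $f\le f_{\max}$, then $\mathbb E|A_X\triangle C_X^*|\le\mathcal E_n$ and $\Delta\le f_{\max}\mathcal E_n$. Whenever $\mathcal E_n=\mathcal O(n^{-1/2})$, the analogue of (1) for Algorithm 1 is therefore $\mathcal O(n^{-1/2}+1/(m+1))$.

#### 3.2.1 Phase Transitions

Define
$$r(n,m,\alpha)=\min\Big\{\alpha,\ \sqrt{\frac{\alpha}{n+m+1}}+\frac1{m+1}\Big\}.$$
We may move $\lfloor m/2\rfloor$ reserve points into the training set and let the learner ignore them. Corollary 3.2 then gives
$$\mathbb E|C_X|-\mathbb E|A_X|\le(\Delta_++2r)/f_{\min}.\tag{4}$$
Theorem 4.1 shows that $r$ is the optimal order, so the following transitions belong to the problem itself.

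**Regimes of $m$ and $\alpha$.** Suppose $\alpha n\ge1$.

- For $m\lesssim1/\alpha$, the price has order $\alpha$, as it does for the predictor that outputs all of $\mathcal Y$.
- For $1/\alpha\lesssim m\lesssim\sqrt{n/\alpha}$, it has order $1/m$.
- For $m\gtrsim\sqrt{n/\alpha}$, it has order $\sqrt{\alpha/(n+m)}$, as if every observation had been available for calibration.

**Data allocation.** Fix a budget $N$, and let $\ell_n$ be the learner's expected length with $n$ observations. Suppose $\ell_{N-m}-\ell_N\le\mathcal O(m/N)$ and $\Delta_+=\mathcal O(N^{-1/2})$. Then $m\asymp\sqrt N$ gives length at most $\ell_N+\mathcal O(N^{-1/2})$. Balancing $m/N$ against the split cost $m^{-1/2}$ gives only $N^{-1/3}$.

The condition on $\ell$ always holds on average over sample sizes. For $m<T$, telescoping gives $\sum_{N=T}^{2T-1}(\ell_{N-m}-\ell_N)\le m|\mathcal Y|$.

## 4 Analysis of Arbitrary Valid Predictors

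### 4.1 Problem Setup

We take $\mathcal Y=[0,1]$ and conditional densities with values in $[1/2,3/2]$. We fix a learner and a finite family of distributions on which it is almost exactly calibrated. The competing predictor may be designed for this learner and this family, and need not call the learner at all.

### 4.2 Theoretical Results on Optimality

Below, $c_0>0$ is a universal constant.

**Theorem 4.1 (Lower bound).** *Let $n\ge1$, $m\ge0$, $\alpha\le1/5$ and $\eta>0$. There are a learner $A$ and a finite family $\mathcal P$ as above, with $\Delta\le\eta$ for all $P\in\mathcal P$, such that every valid predictor $C$ satisfies*
$$\max_{P\in\mathcal P}\big(\mathbb E|C_X|-\mathbb E|A_X|\big)\ge c_0\,r(n,m,\alpha).$$
*For split predictors, the same statement holds with $r$ replaced by $\min\{\alpha,\sqrt{\alpha/(m+1)}\}$.*

Together with (4), this determines the price of validity up to universal constants, for all $n$, $m$ and $\alpha\le1/5$.

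**Proposition 4.2 (Coverage cannot be estimated at this rate).** *Let $n,m,\alpha,\eta$ be as above. There are a learner, two priors on distributions, and a level*
$$\alpha'\ge\alpha+c_0\min\{\alpha,\sqrt{\alpha/(m+1)}\}$$
*with the following properties. Under the first prior, $\mathbb E|\mu(D)-\alpha|\le\eta$. Under the second, $\mathbb E|\mu(D)-\alpha'|\le\eta$. The two laws of the $n+m$ observations are within total variation distance $2/3$.*

Both proofs are in Appendix B.

## 5 Related Works

**Efficiency of split conformal prediction.** Lei et al. (2018), Le Bars and Humbert (2025), Yao et al. (2026) and Isaev et al. (2026) compare split conformal sets with oracle sets. Das et al. (2026) optimize the split ratio. The lower bounds of Isaev et al. concern threshold rules that see only the calibration sample, so they do not apply to Algorithm 1.

**Methods that reuse the training data.** Burnaev and Vovk (2014) prove asymptotic efficiency of conformalized ridge regression. Lei et al. (2018) analyze full conformal sets under stability assumptions, and Hoff (2023) identifies the Bayes-optimal valid predictor. The jackknife+ guarantees coverage $1-2\alpha$ without assumptions (Barber et al., 2021). Ndiaye (2022) uses stability to approximate full conformal prediction, and Bhattacharyya et al. (2026) correct such approximations without it. Vovk (2025) converts predictors that are valid under all i.i.d. laws into conformal predictors, with multiplicative losses. Theorem 3.1 needs calibration only under the law at hand, and its loss is additive.

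**Techniques.** Viewing leave-one-out prediction as an allocation of errors over a graph goes back to Haussler et al. (1994). Decomposing a flow into random paths is classical (Lyons and Peres, 2016). Besag and Clifford (1989) use reversed Markov chains to build exact tests. The gain from directed motion resembles that of Diaconis et al. (2000). Our lower bound uses the standard additive form of secret sharing, a notion due to Blakley (1979) and Shamir (1979).

## 6 Limitations, Discussion, and Future Work

**The learner supplies its own threshold.** The guarantee is useful when $\Delta$ is small. We do not determine the optimal excess length for an uncalibrated score, measured against its unknown population threshold.

**Shape and computation.** The sets are randomized and need not be intervals. The guarantees are in expectation, and the method refits many times for each candidate label. We report no experiments.

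**Worst-case optimality.** The hard distributions are artificial, and the lower bound uses validity under exchangeability, not merely under i.i.d. sampling. In smooth problems, the signed excess length of split conformal prediction can be smaller than its worst-case order.

## 7 Conclusion

For arbitrary calibrated learners, distribution-free validity costs $\min\{\alpha,\sqrt{\alpha/(n+m)}+1/(m+1)\}$ up to constants. Sample splitting is suboptimal, while withholding no data can be worse still. The critical reserve size is $\sqrt{n/\alpha}$.

## A Proofs of the Upper Bounds

### A.1 Reduction and Validity

**Lemma A.1.** *It suffices to prove Theorem 3.1 for deterministic symmetric learners.*

*Proof.* Condition on the seed, and work on $\mathcal Z\times[0,1]$ with independent uniform tags. Define a new learner that sorts its inputs by tag, runs $A$, and ignores the tag of the test point. On the null event of tied tags, let it output the whole space. This learner is deterministic and symmetric.

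Tagging preserves exchangeability. An i.i.d. sample sorted by independent tags still has law $P^n$. Hence averaging over the seed recovers $\rho_A$ and $\Delta_\pm$, and averaging also over the test tag recovers $\rho_C$. Both bounds in (3) survive this averaging by convexity of $t\mapsto t_+$. ∎

**Lemma A.2.** *The coordinates of $\chi$ lie in $[0,1]$, and $C$ is valid.*

*Proof.* We have $|e(b)|d_i\le1$. The support of $d$ lies in $R(b)$ when $e(b)>0$, and in its complement when $e(b)<0$. So $0\le\chi_i\le v_i\le1$. By construction, $\bar\chi\le\alpha$.

For a fixed reserve, permuting $b$ permutes the vector $\chi$ in distribution. For exchangeable data, all coordinates of $\chi$ therefore have the same mean. Thus $\mathbb P[Z_0\notin C]=\mathbb E\chi_0=\mathbb E\bar\chi\le\alpha$. ∎

### A.2 The Two Walks

From now on, $b\sim P^M$. For the analysis, extend the reserve to an infinite i.i.d. sequence and never abandon a walk. The algorithm agrees with this unlimited walk whenever the latter stops after reading at most $m$ points.

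For a training set $D$ with $\mu=\mu(D)$, define
$$h(D)=\min\Big\{\frac{1-\alpha}{1-\mu},\frac\alpha\mu\Big\},\qquad \kappa_{\rm f}=\frac{(1-\mu)h}{1-\alpha},\qquad \kappa_{\rm b}=\frac{\mu h}{\alpha},$$
where a positive number divided by zero is $\infty$. Then $\kappa_{\rm f},\kappa_{\rm b}\in[0,1]$, and
$$\mu(1-\mu)h=\min\{(1-\alpha)\mu,\ \alpha(1-\mu)\}\le\alpha(1-\alpha).\tag{5}$$

When a forward step from $c$ has picked $j$, *mark* the step independently with probability $1-\kappa_{\rm f}(c_{-j})$. Use $\kappa_{\rm b}$ for backward steps. Marks are a device of the proof and do not affect the algorithm. Call a walk *clean* if none of its steps is marked. A step whose search has zero chance of success is always marked.

The probability that a step picks $j$, is unmarked, and inserts a point in $dz$ is
$$\frac{h(c_{-j})}{Mw_{\rm f}(c)}\,\mathbf 1\{j\in R(c),\ z\in A(c_{-j})\}\,P(dz)\qquad\text{(forward)},\tag{6}$$
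$$\frac{h(c_{-j})}{Mw_{\rm b}(c)}\,\mathbf 1\{j\notin R(c),\ z\notin A(c_{-j})\}\,P(dz)\qquad\text{(backward)}.\tag{7}$$

Let $\mathbb F$ and $\mathbb B$ be the finite measures obtained by weighting the joint law of $b$, the reserve, the walk and the marks by $e(b)_+$ and $e(b)_-$, respectively. Let $\Gamma$ be the measure that $\mathbb F$ induces on the paths $(c^0,j_1,c^1,\dots,j_\tau,c^\tau)$ of clean walks that stop.

**Lemma A.3 (Reversal).** *The measure that $\mathbb B$ induces on the reversed paths of clean walks that stop is also $\Gamma$.*

*Proof.* Fix $\tau$ and $j_1,\dots,j_\tau$. A path is specified by its $M$ initial points and its $\tau$ inserted points. Reversal permutes these coordinates, so it preserves $P^{M+\tau}$.

Put $D_t=c^{t-1}_{-j_t}=c^t_{-j_t}$. In either direction, the path is admissible only if $e(c^0)>0>e(c^\tau)$ and $j_t\in R(c^{t-1})\setminus R(c^t)$ for all $t$. By (2) and (6), the forward density of such a path is
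$$e(c^0)_+\prod_{t=1}^{\tau}\frac{h(D_t)}{Mw_{\rm f}(c^{t-1})}\prod_{t=1}^{\tau-1}\frac{w_{\rm f}(c^t)}{w(c^t)}\cdot\frac{e(c^\tau)_-}{w(c^\tau)}
=\frac{e(c^0)_+\,e(c^\tau)_-\prod_{t=1}^\tau h(D_t)}{M^\tau\prod_{t=0}^\tau w(c^t)},$$
because $w_{\rm f}(c^0)=w(c^0)$. By (2) and (7), its backward density is
$$e(c^\tau)_-\prod_{t=1}^{\tau}\frac{h(D_t)}{Mw_{\rm b}(c^{t})}\prod_{t=1}^{\tau-1}\frac{w_{\rm b}(c^t)}{w(c^t)}\cdot\frac{e(c^0)_+}{w(c^0)}.$$
Since $w_{\rm b}(c^\tau)=w(c^\tau)$, the two densities agree. ∎

**Lemma A.4 (Occupation).** *Let $G\ge0$ be a measurable function of a training set. Summing over the steps that have no earlier marked step,*
$$\int\sum_tG(D_t)\,d\mathbb F\le(1-\alpha)\,\mathbb E[\mu(D)G(D)],\qquad \int\sum_tG(D_t)\,d\mathbb B\le\alpha\,\mathbb E[(1-\mu(D))G(D)].$$

*Proof.* Consider the forward walks that are unmarked so far and are about to begin step $t+1$. Let $u_t$ be the $\mathbb F$-density of their current configuration with respect to $P^M$. Then $u_0=e_+\le w_{\rm f}$. Write $c^{j\to z}$ for $c$ with position $j$ replaced by $z$. By (6),
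$$u_{t+1}(c)=\frac{w_{\rm f}(c)}{w(c)}\sum_{j\notin R(c)}\frac{h(c_{-j})}{M}\int_{z\notin A(c_{-j})}\frac{u_t(c^{j\to z})}{w_{\rm f}(c^{j\to z})}\,P(dz).$$
The last denominator is positive, since $j\in R(c^{j\to z})$.

Suppose $\sum_{s\le t}u_s\le w_{\rm f}$. Using $\mu h\le\alpha$, we get
$$\sum_{s\le t+1}u_s\le e_++\frac{w_{\rm f}}{w}\cdot\frac{\alpha(M-|R|)}{M}=e_++\frac{w_{\rm f}w_{\rm b}}{w}=e_++\min\{w_{\rm f},w_{\rm b}\}=w_{\rm f}.$$
By induction, $\sum_su_s\le w_{\rm f}$. A step picks $j$ uniformly from $R$, so the first integral in the lemma is at most
$$\mathbb E\Big[\frac{1-\alpha}{M}\sum_{j\in R(b)}G(b_{-j})\Big]=(1-\alpha)\,\mathbb E[\mu G].$$
The backward walk is the forward walk for the complement of $A$ at level $1-\alpha$. This substitution leaves $h$ unchanged and gives the second bound. ∎

**Lemma A.5 (The three losses).** *Almost every clean walk stops, and:*

1. *The walks that are not clean have $\mathbb F$-mass at most $\Delta_+$ and $\mathbb B$-mass at most $\Delta_-$.*
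2. *The clean walks that read more than $m$ points have $\mathbb F$-mass at most $\alpha/(m+1)$ and $\mathbb B$-mass at most $(1-\alpha)/(m+1)$.*
3. *With $d$ computed from the path as in step 3 of Algorithm 1,*
$$\int(1-\bar d)\,d\Gamma\le\tfrac12\sqrt{\alpha(1-\alpha)/M}.$$

*Proof.* For part 1, take $G=1-\kappa_{\rm f}$ and $G=1-\kappa_{\rm b}$ in Lemma A.4. By (5),
$$(1-\alpha)\mu(1-\kappa_{\rm f})=(\mu-\alpha)_+,\qquad\alpha(1-\mu)(1-\kappa_{\rm b})=(\mu-\alpha)_-.$$

For part 2, count only the points read in unmarked steps. Given $D_t$, a forward step contributes $\kappa_{\rm f}/(1-\mu)=h/(1-\alpha)$ in expectation, or zero if $\mu=1$. By Lemma A.4, the number of points read by clean walks has $\mathbb F$-integral at most $\mathbb E[\mu h]\le\alpha$. In the same way, $G=h/\alpha$ bounds the $\mathbb B$-integral by $\mathbb E[(1-\mu)h]\le1-\alpha$. Hence almost every clean walk stops, and Markov's inequality gives part 2.

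For part 3, the choice $G=\kappa_{\rm f}$ and (5) give $\int\tau\,d\Gamma\le\alpha(1-\alpha)$. Along a path, $|R(c^0)|-|R(c^\tau)|=M\delta$, and at most $\tau$ positions are replaced. Thus $|S|\ge M\delta-\tau$. Since $\bar d=\min\{1,|S|/(M\delta)\}$,
$$1-\bar d\le\min\Big\{1,\frac{\tau}{M\delta}\Big\}\le\sqrt{\frac\tau{M\delta}}.$$
The $c^0$-marginal of $\Gamma$ is at most $e_+P^M$. By Lemma A.3, its $c^\tau$-marginal is at most $e_-P^M$. Therefore
$$\int\frac{d\Gamma}{\delta}\le\frac14\int\Big(\frac1{e(c^0)_+}+\frac1{e(c^\tau)_-}\Big)d\Gamma\le\frac{\mathbb P[e(b)>0]+\mathbb P[e(b)<0]}4\le\frac14.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Theorem 3.1

Validity is Lemma A.2. Fix a measurable $\psi:\mathcal Z\to[0,1]$. By symmetry,
$$\int\psi\,(\rho_A-\rho_C)\,dP=\mathbb E\Big[\frac1M\sum_i\psi(b_i)\big(\mathbf 1\{i\in R(b)\}-\chi_i\big)\Big].\tag{8}$$
Put $\Psi=M^{-1}\sum_i\psi(b_i)d_i$, so that $0\le\Psi\le\bar d\le1$. Note that $\bar v=\alpha+e(b)(1-\bar d)$.

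If $e(b)\le0$, then $\chi=v$, and the bracket in (8) equals $-e(b)_-\Psi$. If $e(b)>0$, then $\chi\le v$ and $\bar v-\bar\chi=e(b)(1-\bar d)$. In that case the bracket equals $e(b)\Theta$ for some $\Theta$ with
$$\Psi\le\Theta\le\Psi+1-\bar d\le1.$$
So (8) equals $\int\Theta\,d\mathbb F-\int\Psi\,d\mathbb B$, with $\Theta$ and $\Psi$ computed by the actual algorithm.

In integrals against $\Gamma$, compute $\Psi$ from the complete path. A path and its reversal have the same $S$ and $\delta$, and the positions in $S$ hold the same points at both ends. Hence they have the same $\Psi$. Lemmas A.3 and A.5 now give
$$\int\Psi\,d\Gamma-\frac{\alpha}{m+1}\ \le\ \int\Theta\,d\mathbb F\ \le\ \int\Psi\,d\Gamma+\int(1-\bar d)\,d\Gamma+\Delta_++\frac\alpha{m+1},$$
$$\int\Psi\,d\Gamma-\frac{1-\alpha}{m+1}\ \le\ \int\Psi\,d\mathbb B\ \le\ \int\Psi\,d\Gamma+\Delta_-.$$
The last inequality uses that $\Psi=0$ when the algorithm abandons a walk. Subtracting, and applying part 3 of Lemma A.5,
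$$-\Delta_--\frac\alpha{m+1}\le\int\psi\,(\rho_A-\rho_C)\,dP\le\Delta_++\varepsilon.$$
Taking $\psi=\mathbf 1\{\rho_A>\rho_C\}$ and $\psi=\mathbf 1\{\rho_C>\rho_A\}$ proves (3). ∎

### A.4 Proof of Corollary 3.2

By Fubini's theorem,
$$\mathbb E|C_X|-\mathbb E|A_X|=\int\frac{\rho_A-\rho_C}{f}\,dP.$$
Apply (3), together with $\int(\rho_A-\rho_C)_+\,dP\le\mathbb E\mu\le\alpha+\Delta_+$, to get the first claim. Similarly,
$$\mathbb E|C_X\triangle C_X^*|-\mathbb E|A_X\triangle C_X^*|=\int\frac{(1-2\cdot\mathbf 1_{C^*})(\rho_A-\rho_C)}f\,dP\le\frac{\Delta+2\varepsilon}{f_{\min}}.$$
The second claim follows from $\big||C_X|-|C^*_X|\big|\le|C_X\triangle C_X^*|$. ∎

## B Proofs of the Lower Bounds

### B.1 Construction

Let $N=n+m$, $k=\lceil (N+1)/(2m+2)\rceil$ and $J=\binom n{k-1}$. Then $k-1\le N/(2m+2)$. By a union bound, a uniform $(k-1)$-subset of $N$ items avoids $m$ given items with probability at least $1/2$. Consequently,
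$$\frac{J}{\binom{N+1}k}=\frac k{N+1}\cdot\frac{\binom n{k-1}}{\binom N{k-1}}\ge\frac1{4(m+1)}.\tag{9}$$

**The prior.** Fix $p,q\in[0,1]$ and a large integer $L$. Draw the following independently:

- for each $u\in[L]$, a uniform bit $\theta_u$ and a flag $g_u\sim\mathrm{Bernoulli}(q)$;
- for each $k$-subset $T\subseteq[L]$, a flag $\lambda_T\sim\mathrm{Bernoulli}(p)$.

Call $T$ *active* if $\lambda_T=1$. Its *message* is $(\lambda_T,(\lambda_T\theta_u)_{u\in T})\in\mathbb F_2^{k+1}$. Independently for each $T$, draw *shares* $(s_{T,u})_{u\in T}$ in $\mathbb F_2^{k+1}$, uniformly subject to their sum being the message. Put
$$x_u=\big(u,\ g_u,\ g_u\theta_u,\ (s_{T,u})_{T\ni u}\big).$$

These choices define a distribution $P$. Draw $U$ uniformly from $[L]$ and set $X=x_U$. Give $Y$ density $1/2$ on the half of $[0,1]$ indexed by $\theta_U$, called the *light half*, and density $3/2$ on the other half. This is a prior on finitely many distributions. Expectations below include the prior, and $o(1)$ refers to $L\to\infty$.

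**The learner.** A set $V\ni u$ *reveals* $u$ if $g_u=1$, or if $u\in T\subseteq V$ for some active $T$. The covariates of $V$ determine whether this happens, and if it does, they determine $\theta_u$.

At $x_u$, the learner omits the light half if $\{U_1,\dots,U_n,u\}$ reveals $u$. Otherwise it outputs $[0,1]$. The light half has probability $1/4$ and length $1/2$, so under every $P$,
$$\mathbb E|A_X|=1-2\,\mathbb E\mu(D).\tag{10}$$

**Lemma B.1.** *Let $\gamma=1-(1-p)^J$. Then $\mathbb E\big|\mu(D)-\frac14(q+(1-q)\gamma)\big|=o(1)$.*

*Proof.* The indices $U_1,\dots,U_n$ are distinct with probability $1-o(1)$. Given distinct indices, the other $L-n$ values of $u$ are revealed independently, each with probability $q+(1-q)\gamma$. Since $4\mu(D)$ is the revealed fraction, the law of large numbers applies. ∎

Now let $V=\{U_0,\dots,U_N\}$. Let $\varphi_i$ indicate that $V$ reveals $U_i$ and that $Y_i$ lies in its light half. Let $\bar\varphi$ be the average of $\varphi_0,\dots,\varphi_N$.

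**Lemma B.2.** *Suppose $q+(1-q)\gamma=4\alpha$. Uniformly over valid predictors $C$,*
$$\mathbb E|C_X|-\mathbb E|A_X|\ge\mathbb E(\alpha-\bar\varphi)_+-o(1).$$

*Proof.* Let $\xi(Z_0,\dots,Z_N)$ be the probability, over the seed, that $C$ excludes $Z_0$. Then
$$1-\mathbb E|C_X|=\mathbb E\big[\xi/f(Y_0\mid X_0)\big].$$

The indices are distinct with probability $1-o(1)$, and we work on that event. For $T\not\subseteq V$, the observed shares of $T$ are uniform and independent of its message. For $T\subseteq V$, they disclose the message and nothing more. Given the covariates, the bits of the unrevealed indices are therefore independent and uniform.

If $U_0$ is unrevealed, it follows that
$$\mathbb E\big[1/f(Y_0\mid X_0)\,\big|\, Z_0,\dots,Z_N\big]=\tfrac14\cdot2+\tfrac34\cdot\tfrac23=1.$$
If $U_0$ is revealed, this expectation is $2$ when $\varphi_0=1$ and $2/3$ otherwise. In every case it is at most $1+\varphi_0$.

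Apply validity to a uniformly random ordering of a fixed sample. It shows that $\xi$, averaged over orderings, is at most $\alpha$. The corresponding average of $\varphi_0$ is $\bar\varphi$. Hence $\mathbb E\xi\le\alpha$ and $\mathbb E[\xi\varphi_0]\le\mathbb E\min\{\alpha,\bar\varphi\}$, so
$$1-\mathbb E|C_X|\le2\alpha-\mathbb E(\alpha-\bar\varphi)_++o(1).$$
By (10) and Lemma B.1, $\mathbb E|A_X|=1-2\alpha+o(1)$. ∎

### B.2 Proof of Theorem 4.1

We bound $\mathbb E(\alpha-\bar\varphi)_+$ for two choices of $(p,q)$. In both, we condition on distinct indices, which changes it by $o(1)$.

**The square-root term.** Take $p=0$ and $q=4\alpha$. Then $W=(N+1)(\bar\varphi-\alpha)$ is a centered binomial variable. It has variance $\sigma^2=(N+1)\alpha(1-\alpha)$ and $\mathbb EW^4\le\sigma^2+3\sigma^4$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{\sigma^3}{\sqrt{\mathbb EW^4}}\ge\frac12\min\{\sigma,\sigma^2\}.$$
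Since $\mathbb EW_-=\mathbb E|W|/2$ and $\alpha\le1/5$,
$$\mathbb E(\alpha-\bar\varphi)_+\ge\frac15\min\Big\{\alpha,\sqrt{\frac\alpha{N+1}}\Big\}.\tag{11}$$

**The reserve term.** Take $t=\min\{4\alpha,\,1/(8m+8)\}$ and $p=t/J$. Then $t/2\le\gamma\le t\le4\alpha$. Choose $q=(4\alpha-\gamma)/(1-\gamma)$, which lies in $[0,4/5]$.

By (9), the expected number of active subsets of $V$ is at most $4(m+1)t\le1/2$. So with probability at least $1/2$ there are none. Given that there are none, $\bar\varphi$ has mean $q/4$. Jensen's inequality yields
$$\mathbb E(\alpha-\bar\varphi)_+\ge\frac12\Big(\alpha-\frac q4\Big)=\frac{(1-q)\gamma}8\ge\frac1{640}\min\Big\{\alpha,\frac1{m+1}\Big\}.\tag{12}$$

**Combining the two terms.** One of (11) and (12) is at least $r/1280$. Use that choice of $(p,q)$, and let $\mathcal P$ consist of the distributions in the prior with $\Delta\le\eta$. By Lemma B.1 and Markov's inequality, $\mathcal P$ has prior probability $1-o(1)$. Length differences lie in $[-1,1]$, so restricting the prior to $\mathcal P$ changes the bound of Lemma B.2 by $o(1)$. For large $L$, this proves the first statement.

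For split predictors, take $p=0$ and $q=4\alpha$. In the proof of Lemma B.2, fix the training set and average only over orderings of the other $m+1$ observations. Then $\bar\varphi$ is an average of $m+1$ indicators, and (11) holds with $m$ in place of $N$. ∎

### B.3 Proof of Proposition 4.2

Take $q=0$, and define $\nu$ by $J\nu=-\log(1-4\alpha)$, so that $J\nu\le20\alpha$. Put $s=\min\{1,(80\alpha(m+1))^{-1/2}\}$. Use the two priors with $p=1-e^{-\nu}$ and $p'=1-e^{-(1+s)\nu}$. The learner is the same for both.

By Lemma B.1, its miscoverage converges in mean to $\alpha$ under the first prior. Under the second, it converges to $\alpha'=\frac14\big(1-(1-4\alpha)^{1+s}\big)$. Since $(1-4\alpha)^s\le1-4\alpha s$, we have
$$\alpha'-\alpha\ge(1-4\alpha)\alpha s\ge\alpha s/5,$$
which is the claimed separation.

Given distinct indices, the observations are generated from $(\lambda_T)_{T\subseteq V}$ by a kernel that does not depend on $p$. Each flag is distributed as the indicator that a Poisson variable is positive, with mean $\nu$ or $(1+s)\nu$. By data processing and (9), the Kullback–Leibler divergence of the second law from the first is at most
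$$\binom{N+1}k\frac{\nu s^2}2\le40\,\alpha(m+1)s^2\le\frac12.$$
Pinsker's inequality bounds the total variation distance by $1/2+o(1)$. Taking $L$ large completes the proof. ∎
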